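# CHARACTERIZING THE BANACH SPACES IN WHICH CONTINGENT CONES CAN BE CONVEXIFIED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Banach spaces $X$ for which the convexified contingent cone criterion for metric regularity holds for all closed-graph mappings from Banach spaces into $X$. The answer involves no smoothness: every minimal weak\* usco from a nonempty complete metric space into the dual ball must take values of arbitrarily small diameter. The same condition is necessary and sufficient for the fuzzy sum rule for approximate contingent subgradients, with one lower semicontinuous and one Lipschitzian summand, to hold on $X\times Y$ for every Asplund space $Y$. Under this condition we obtain an intersection rule whose hypothesis involves contingent cones only, a rule that fails in nonseparable $\ell_1$. In Stegall spaces we also derive fuzzy Fritz John conditions for Lipschitzian programs.

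*Mathematics Subject Classification.* 49J52, 49J53, 46B26, 90C48.

*Key words and phrases.* Contingent cone, convex kernel, variational principle, trustworthy space, minimal usco, optimality conditions.

## 1. Introduction

Throughout, $X$, $Y$ and $Z$ are real Banach spaces, and $B_X$ is the closed unit ball of $X$. We work with the following first-order approximations.

**Definition 1.1.** Let $x\in S\subset X$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $x$.

(a) The *contingent cone* $T(S,x)$ consists of those $u$ for which $x+t_ju_j\in S$ for some sequences $t_j\to0^+$ and $u_j\to u$. The *adjacent cone* $A(S,x)$ consists of those $u$ for which such $u_j$ exist for every sequence $t_j\to0^+$.

(b) The *contingent epiderivative* of $f$ is
$$f^T(x;u):=\liminf_{t\to0^+,\ u'\to u}\frac{f(x+tu')-f(x)}{t}.$$

(c) For $\varepsilon\ge0$, the *contingent* (or *Dini*) *$\varepsilon$-subdifferential* is
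$$\partial_\varepsilon f(x):=\{p\in X^*\mid \langle p,u\rangle\le f^T(x;u)+\varepsilon\|u\|\ \ \forall u\in X\}.$$
We write $\partial f$ for $\partial_0f$.

The basic rules of tangent cone calculus, at a point $\bar x\in S_1\cap S_2$, are
$$T(S_1,\bar x)\cap A(S_2,\bar x)\subset T(S_1\cap S_2,\bar x),\tag{1.1}$$
$$A(S_1,\bar x)\cap A(S_2,\bar x)\subset A(S_1\cap S_2,\bar x).\tag{1.2}$$
Continuing work of Penot [17], Neuhaus and Ward [16] prove them in any normed space. They obtain convexity from the inside, by passing from a cone $K$ to its convex kernel $\{u\mid u+K\subset K\}$.

Their hypotheses and optimality conditions allow the contingent cone for at most one of the data. All the others enter through adjacent cones. The uniform transversality condition of [1, §4.3] has the same asymmetry, which arises because two contingent cones may be generated by unrelated sequences $t_j$.

A symmetric hypothesis obtains convexity from the outside. It asks for $c>0$ such that
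$$cB_X\subset\overline{\operatorname{co}}\,\big[(T(S_1,x_1)\cap B_X)-(T(S_2,x_2)\cap B_X)\big]\quad\text{for all }x_i\in S_i\text{ near }\bar x.\tag{1.3}$$
Whether this suffices depends on the space, even when every contingent cone involved equals its convex kernel.

**Example 1.2.** Let $J$ be uncountable, and give $X:=\ell_1(J)\times\mathbb R^2$ the sum norm. Put $\varphi(s):=\log\log(e+1/|s|)$ and
$$\theta_1(s):=|s|\sin^2\varphi(s),\qquad\theta_2(s):=|s|\cos^2\varphi(s),\qquad\theta_i(0):=0.$$
Each $\theta_i$ is $2$-Lipschitzian and is differentiable off $0$. For $s\neq0$ we have $\varphi(ts)-\varphi(t)\to0$ as $t\to0^+$. So for each $i$ there is a sequence $t_j\to0^+$ with $\theta_i(t_js)/t_j\to0$ for all $s$.

The functions $f_i(x):=\sum_{\gamma\in J}(3\theta_i(x_\gamma)-x_\gamma)$ are $7$-Lipschitzian on $\ell_1(J)$, and $f_1(x)+f_2(x)\ge\|x\|$. Since $\theta_i\ge0$, dominated convergence shows that $f_i^T(x;\cdot)$ is linear for every $x$. Its value at the unit vector $e_\gamma$ is $-1$ whenever $x_\gamma=0$. Define
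$$S_1:=\{(x,s,r)\mid f_1(x)+s^2\le r\},\qquad S_2:=\{(x,s,r)\mid f_2(x)\le-r\}.$$
All contingent cones to these closed sets are half-spaces or $X$.

Given a point of each set near $0$, choose $\gamma$ outside both supports. The two contingent cones then contain the ball of radius $1/7$ about $(e_\gamma,0,0)$, so (1.3) holds with $c=1/14$. However, $S_1\cap S_2=\{0\}$ and $(0,1,0)\in A(S_1,0)\cap A(S_2,0)$. Thus (1.1) and (1.2) fail.

We therefore ask which spaces support a calculus based on the contingent cone alone. The question has a primal form and a dual form. The latter is a version of Ioffe's trustworthiness [12].

**Definition 1.3.** (a) For a closed set $\Gamma\subset Z\times X$ and $(z,x)\in\Gamma$, let
$$D(z,x):=\{u\in B_X\mid (w,u)\in T(\Gamma,(z,x))\text{ for some }w\in B_Z\}.$$
We say that $X$ *admits convexification* if the following holds for all $Z$, $\Gamma$ and $(\bar z,\bar x)\in\Gamma$. Whenever there is $c>0$ with
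$$cB_X\subset\overline{\operatorname{co}}\,D(z,x)\quad\text{for all }(z,x)\in\Gamma\text{ near }(\bar z,\bar x),\tag{1.4}$$
there is $c'>0$ such that, for all $(z_0,x_0)\in\Gamma$ near $(\bar z,\bar x)$ and all $v$ near $\bar x$,
$$\exists z\in Z\text{ with }(z,v)\in\Gamma\text{ and }c'\|z-z_0\|\le\|v-x_0\|.\tag{1.5}$$

(b) We say that $X$ is *trustworthy* if the following holds. Let $f_1$ be lower semicontinuous and finite at $\bar x$, let $f_2$ be Lipschitzian near $\bar x$, and let $\bar x$ be a local minimizer of $f_1+f_2$. Then for each $\varepsilon>0$ there are $x_1,x_2$ with $\|x_i-\bar x\|<\varepsilon$, $|f_i(x_i)-f_i(\bar x)|<\varepsilon$ and
$$0\in\partial_\varepsilon f_1(x_1)+\partial_\varepsilon f_2(x_2).$$

Earlier results rest on smoothness. Frankowska [10] proved convexified criteria for spaces with a Gâteaux differentiable norm. The smooth variational principles [2, 3] give trustworthiness when $X$ has a Lipschitzian, Gâteaux differentiable bump function. Fabian [6] treated Asplund spaces by reduction to separable subspaces, which have smooth renormings. For Fréchet subgradients the fuzzy sum rule characterizes Asplund spaces [6, 12]. We know of no earlier characterization for the contingent cone.

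We show that $X$ admits convexification exactly when $X\times Y$ is trustworthy for every Asplund space $Y$, and that both properties amount to one condition on the dual ball. This condition covers all the spaces just mentioned, and it holds in a space that is not even weak Asplund. We do not decide whether trustworthiness of $X$ alone implies it.

In §2 we state the characterization and prove its main ingredient, a variational principle that produces subgradients without any smooth perturbation. The resulting calculus is developed in §3, necessity is proved in §4, and §5 gives optimality conditions.

A few conventions will be used below. We write $i_S$ for the indicator function of $S$, $K^\circ$ for the polar of a cone $K$, and $\overline{\operatorname{co}}$ for the closed convex hull. A *$\theta$-minimizer* of $f$ is a point at which $f<\inf f+\theta$. Dual balls carry the weak\* topology, but diameters always refer to the norm.

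## 2. The characterization and a variational principle

A set-valued map $\Psi$ from a topological space $M$ into $B_{X^*}$ is an *usco* if it has nonempty values and closed graph. In that case $\{m\mid\Psi(m)\subset W\}$ is open for each weak\* open $W$. An usco is *minimal* if it contains no other usco. We use two standard facts [7, §3.1]:

- **(U1)** Every usco contains a minimal usco.
- **(U2)** An usco $\Psi$ is minimal if and only if, whenever $U\subset M$ is open, $W$ is weak\* open and $\Psi(U)\cap W\ne\emptyset$, there is a nonempty open $V\subset U$ with $\Psi(V)\subset W$.

**Definition 2.1.** Let $\delta\ge0$. The space $X$ has *property $(S_\delta)$* if every minimal usco from a nonempty complete metric space into $B_{X^*}$ has a value of diameter at most $\delta$. We call $X$ *approximately Stegall* if it has $(S_\delta)$ for every $\delta>0$.

Property $(S_0)$ says that $B_{X^*}$ is weakly Stegall in the sense of [13]. It holds in every *Stegall space*, that is, whenever all minimal uscos from Baire spaces into $B_{X^*}$ are single-valued on residual sets. Stegall spaces include Asplund spaces [7], spaces with a Gâteaux differentiable norm [18] or a Lipschitzian Gâteaux differentiable bump function [9], and $C(K)$ for fragmentable compact $K$ [19].

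Our main result is the following.

**Theorem 2.2.** *There is an Asplund space $Y_0$ such that, for every Banach space $X$, the following are equivalent:*

(a) *$X$ is approximately Stegall.*

(b) *$X$ admits convexification.*

(c) *$X\times Y$ is trustworthy for every Asplund space $Y$.*

(d) *$X\times Y_0$ is trustworthy.*

The proof is completed in §4. By rescaling, the four properties are unaffected by an equivalent renorming. The same is true of $(S_0)$ and of being a Stegall space.

**Lemma 2.3.** *Let $Y$ be a Stegall space. If $X$ is approximately Stegall, or Stegall, then so is $X\times Y$.*

*Proof.* With the sum norm, the dual ball is $B_{X^*}\times B_{Y^*}$. Let $\Psi$ be a minimal usco from $M$ into it. By (U2), its coordinate projections $\Psi_X$ and $\Psi_Y$ are minimal uscos, and so are their restrictions to dense subsets. Since $\Psi(m)\subset\Psi_X(m)\times\Psi_Y(m)$, the Stegall case follows. If $M$ is complete metric, then $\Psi_Y$ is single-valued on a dense $G_\delta$ set. This set is completely metrizable, and we apply $(S_\delta)$ to the restriction of $\Psi_X$ to it. □

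We come to the variational principle. No assumption is made on $Z$, which may be $\{0\}$.

**Theorem 2.4.** *Suppose $X$ has $(S_\delta)$, where $\delta\ge0$. Let $f:Z\times X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below, with nonempty bounded domain. Let $\alpha,L,\eta>0$, let $h_0:Z\to\mathbb R$ be $\alpha$-Lipschitzian, and let $g_0:X\to\mathbb R$ be convex and $L$-Lipschitzian. Then there are an $\eta$-minimizer $(z,x)$ of $f+h_0+g_0$ and $p\in LB_{X^*}$ such that*
$$g_0(v)\ge g_0(x)+\langle p,v-x\rangle-\eta\quad\text{whenever }\|v\|\le1/\eta,\tag{2.1}$$
*and, for all $(w,u)\in Z\times X$,*
$$f^T((z,x);(w,u))+\langle p,u\rangle\ge-\alpha\|w\|-\delta L\|u\|.\tag{2.2}$$

The first step of the proof is the category argument of Deville, Godefroy and Zizler [3]. Generic arguments in the dual ball were used by Fabian and Preiss [8] to obtain intermediate derivatives. The new ingredient is the third step, in which a descent direction of $f$ is used to steer the subgradients of the perturbation.

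*Proof.* Let $\mathcal G$ be the set of pairs $G=(h,g)$, where $h$ is $\alpha$-Lipschitzian on $Z$ and $g$ is convex and $L$-Lipschitzian on $X$. Under uniform convergence on bounded sets, $\mathcal G$ is completely metrizable. Write $G(z,x):=h(z)+g(x)$.

*Step 1: generic minimizers.* Let $U_n$ consist of those $G$ for which, for some $\theta>0$, the $\theta$-minimizers of $f+G$ form a set of diameter less than $1/n$. This set is open because $\operatorname{dom}f$ is bounded.

To see that it is dense, take $G\in\mathcal G$ and $s\in(0,1)$. Let $(z_0,x_0)$ be a $\theta$-minimizer of $f+(1-s)G$, and put
$$G':=(1-s)G+s\,(\alpha\|\cdot-z_0\|,\ L\|\cdot-x_0\|)\in\mathcal G.$$
Every $\theta$-minimizer $(z,x)$ of $f+G'$ satisfies $s(\alpha\|z-z_0\|+L\|x-x_0\|)<2\theta$. Hence $G'\in U_n$ if $\theta$ is small. Also $G'\to G$ as $s\to0$, uniformly in $(z_0,x_0)\in\operatorname{dom}f$.

Thus $\bigcap_nU_n$ is a dense $G_\delta$ set. For $G$ in this set, all minimizing sequences of $f+G$ converge to one minimizer $y(G)=(z(G),x(G))$. It follows that $y(\cdot)$ is continuous there.

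*Step 2: the choice of $p$.* Take $R\ge1/\eta$ with $\operatorname{dom}f\subset RB_Z\times RB_X$. Let $N_0$ be the open set of pairs with
$$\sup_{RB_Z}|h-h_0|+\sup_{RB_X}|g-g_0|<\eta/2.$$
The set $M:=N_0\cap\bigcap_nU_n$ is completely metrizable and dense in $N_0$.

For $G=(h,g)\in M$, let $\Phi(G)$ be the subdifferential of the convex function $g$ at $x(G)$. This is a nonempty subset of $LB_{X^*}$. The inequalities $\langle q,v\rangle\le g(x(G)+v)-g(x(G))$ pass to limits, so $\Phi$ has closed graph.

By (U1) and $(S_\delta)$, there are an usco $\Psi\subset\Phi$ and $G=(h,g)\in M$ with $\operatorname{diam}\Psi(G)\le\delta L$. Put $y=(z,x):=y(G)$ and choose any $p\in\Psi(G)$. Since $G\in N_0$, the point $y$ is an $\eta$-minimizer of $f+h_0+g_0$ and (2.1) holds.

*Step 3: the derivative estimate.* For (2.2) it is enough to prove
$$f^T(y;(w,u))+\alpha\|w\|+\max_{q\in\Psi(G)}\langle q,u\rangle\ge0.$$
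Suppose this fails for some $(w,u)$. Choose real numbers $a,b$ with
$$\max_{q\in\Psi(G)}\langle q,u\rangle<a<b<-f^T(y;(w,u))-\alpha\|w\|.$$
As $\Psi$ is an usco, $G$ has an open neighborhood $N\subset N_0$ such that
$$\langle q,u\rangle<a\quad\text{for all }G'\in N\cap M\text{ and }q\in\Psi(G').\tag{2.3}$$
For $t>0$ define
$$g_t(v):=\min_{0\le s\le t}\{g(v-su)+bs\},\qquad G_t:=(h,g_t).$$
The function $g_t$ is convex and $L$-Lipschitzian. Moreover $g-Kt\le g_t\le g$, where $K:=L\|u\|+|b|+1$. In particular $G_t\in N$ for small $t$.

Take $t_j\to0^+$ and $(w_j,u_j)\to(w,u)$ realizing $f^T(y;(w,u))$, and set $y_j:=y+t_j(w_j,u_j)$. The choice $s=t_j$ in the definition of $g_{t_j}$ gives
$$\frac{(f+G_{t_j})(y_j)-(f+G)(y)}{t_j}\le\frac{f(y_j)-f(y)}{t_j}+\alpha\|w_j\|+b+L\|u_j-u\|.$$
The right side is negative for large $j$. We may therefore fix $t>0$ with $G_t\in N$ and
$$\gamma:=\min(f+G)-\inf(f+G_t)>0.$$

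Let $(z',x')$ be any $\gamma/2$-minimizer of $f+G_t$. Then $g_t(x')<g(x')-\gamma/2$. If $s$ attains the minimum defining $g_t(x')$, we also have $g_t(x')\ge g(x')-Ks$. Using $g_t\le g$ once more, we get
$$s\ge s_0:=\frac{\gamma}{2K},\qquad g_t(x')-g_t(x'-su)\ge bs.\tag{2.4}$$

By density, choose $G'=(h',g')\in N\cap M$ so close to $G_t$ that

- $y(G')$ is a $\gamma/2$-minimizer of $f+G_t$;
- $|g'-g_t|\le(b-a)s_0/2$ on $(R+t\|u\|)B_X$.

Apply (2.4) to $x':=x(G')$. Every $q\in\Psi(G')$ is a subgradient of $g'$ at $x'$, so
$$s\langle q,u\rangle\ge g'(x')-g'(x'-su)\ge bs-(b-a)s_0\ge as.$$
This contradicts (2.3). □

**Corollary 2.5.** *If $X$ has $(S_0)$ and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, then $\partial f(x)\ne\emptyset$ on a dense subset of $\operatorname{dom}f$.*

*Proof.* Let $\bar x\in\operatorname{dom}f$, and let $\rho>0$ be so small that $f>f(\bar x)-1$ on $\bar x+\rho B_X$. Apply Theorem 2.4 to the restriction of $f$ to this ball, with $Z=\{0\}$, $\eta=1$, $L=2/\rho$ and $g_0=L\|\cdot-\bar x\|$. The resulting point satisfies $\|x-\bar x\|<\rho$, so $-p\in\partial f(x)$. □

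## 3. Tangent cone and subdifferential calculus

We first apply Theorem 2.4 to indicator functions.

**Theorem 3.1.** *An approximately Stegall space admits convexification. Moreover, (1.4) implies (1.5) for every $c'\in(0,c)$.*

*Proof.* Choose $\kappa\in(0,1/3)$ with $c(1-3\kappa)>c'+3\kappa$. Given $(z_0,x_0)$ and $v$, apply Ekeland's principle [5] to $\|x-v\|$ on $\Gamma$, with the metric $c'\|z-z'\|+\kappa\|x-x'\|$. This gives $(z_1,x_1)\in\Gamma$ that minimizes
$$\|x-v\|+c'\|z-z_1\|+\kappa\|x-x_1\|$$
over $\Gamma$ and satisfies
$$\|x_1-v\|+c'\|z_1-z_0\|+\kappa\|x_1-x_0\|\le\|x_0-v\|.$$
If $(z_0,x_0)$ and $v$ are close enough to $(\bar z,\bar x)$ and $\bar x$, the inclusion in (1.4) holds near $(z_1,x_1)$. It remains to show that $x_1=v$.

Suppose not. In Theorem 2.4, let $f$ be the indicator function of the part of $\Gamma$ in the closed unit ball about $(z_1,x_1)$. Take
$$h_0:=(c'+\kappa)\|\cdot-z_1\|,\qquad g_0:=\|\cdot-v\|+2\kappa\|\cdot-x_1\|,$$
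with $\alpha=c'+\kappa$, $L=1+2\kappa$ and $\delta=\kappa$. We have
$$(f+h_0+g_0)(z,x)\ge\|x_1-v\|+\kappa(\|z-z_1\|+\|x-x_1\|),$$
with equality at $(z_1,x_1)$. So the points $(z,x)$ supplied by the theorem tend to $(z_1,x_1)$ as $\eta\to0$.

For small $\eta$, (2.1) gives
$$\langle p,x-v\rangle\ge\|x-v\|-2\kappa\|x_1-v\|-\eta,$$
and hence $\|p\|\ge1-3\kappa$. By (2.2), $-\langle p,u\rangle\le c'+3\kappa$ for all $u\in D(z,x)$. This inequality extends to the closed convex hull, so $c\|p\|\le c'+3\kappa$. This contradicts the choice of $\kappa$. □

In these spaces the behavior in Example 1.2 cannot occur.

**Corollary 3.2.** *Let $X$ be approximately Stegall, and let $S_1,S_2\subset X$ be closed sets satisfying (1.3) at $\bar x\in S_1\cap S_2$. Then there is $c'>0$ such that, for all $x_i\in S_i$ near $\bar x$, some $x\in S_1\cap S_2$ satisfies*
$$c'(\|x_1-x\|+\|x_2-x\|)\le\|x_1-x_2\|.\tag{3.1}$$
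*Consequently (1.1) and (1.2) hold.*

*Proof.* Let $Z:=X\times X$ with the sum norm, and let $\Gamma:=\{(x_1,x_2,x_1-x_2)\mid x_i\in S_i\}$. Moving one point at a time shows that $D$ contains both $T(S_1,x_1)\cap B_X$ and $-(T(S_2,x_2)\cap B_X)$. So (1.4) holds with $c/2$ in place of $c$, and (1.5) with $v=0$ is (3.1).

The last assertion follows as in [4]. Suppose $\bar x+t_ju_j\in S_1$ and $\bar x+t_ju_j'\in S_2$, where $u_j,u_j'\to u$. Then (3.1) gives points $\bar x+t_ju+o(t_j)$ of $S_1\cap S_2$. □

We turn to sums of functions. In Stegall spaces the subgradients can be taken exact.

**Theorem 3.3.** (a) *Every approximately Stegall space is trustworthy.*

(b) *Let $X$ be a Stegall space. Let $f_1$ be lower semicontinuous and finite at $\bar x$, let $f_2,\dots,f_n$ be Lipschitzian near $\bar x$, and let $\bar x$ be a local minimizer of $\sum_if_i$. Then for each $\varepsilon>0$ there are $x_i$ with $\|x_i-\bar x\|<\varepsilon$, $|f_i(x_i)-f_i(\bar x)|<\varepsilon$ and*
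$$0\in\partial f_1(x_1)+\dots+\partial f_n(x_n)+\varepsilon B_{X^*}.$$

*Proof.* In both parts, choose a closed ball $Q$ about $\bar x$ on which $\bar x$ minimizes the sum and the $f_i$, $i\ge2$, are $k$-Lipschitzian.

(a) Take $Z=X$. Define $f(z,x):=f_1(z)+f_2(z+x)$ if $z,z+x\in Q$, and $f:=+\infty$ otherwise. Apply Theorem 2.4 with
$$\alpha=\varepsilon/2,\quad L=k+1,\quad\delta=\varepsilon/(2L),\quad h_0=\alpha\|\cdot-\bar x\|,\quad g_0=L\|\cdot\|.$$
On $\operatorname{dom}f$,
$$(f+h_0+g_0)(z,x)\ge(f_1+f_2)(z)+\alpha\|z-\bar x\|+\|x\|.$$
So as $\eta\to0$, the points $x_1:=z$ and $x_2:=z+x$ tend to $\bar x$, and $f_i(x_i)\to f_i(\bar x)$. Once they are interior to $Q$, we have
$$f^T((z,x);(u,-u))\le f_1^T(x_1;u),\qquad f^T((z,x);(0,u))\le f_2^T(x_2;u).$$
By (2.2), $p\in\partial_\varepsilon f_1(x_1)$ and $-p\in\partial_\varepsilon f_2(x_2)$.

(b) Give $E:=X^n$ the norm
$$\|v\|_E:=\varepsilon\|v_1\|+(k+1)\sum_{i\ge2}\|v_i-v_1\|.$$
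By Lemma 2.3, $E$ has $(S_0)$. Apply Theorem 2.4 in $E$ to $f(v):=\sum_if_i(v_i)+i_{Q^n}(v)$, with $Z=\{0\}$, $L=1$ and $g_0=\|\cdot-(\bar x,\dots,\bar x)\|_E$. On $Q^n$,
$$(f+g_0)(v)\ge\sum_if_i(v_1)+\varepsilon\|v_1-\bar x\|+\sum_{i\ge2}\|v_i-v_1\|.$$
For small $\eta$, the resulting point $(x_1,\dots,x_n)$ therefore has the required closeness and is interior to $Q^n$.

Write $p=(p_1,\dots,p_n)$. Varying one coordinate at a time in (2.2) gives $-p_i\in\partial f_i(x_i)$. Testing $p\in B_{E^*}$ on the vectors $(u,\dots,u)$ gives $\|\sum_ip_i\|\le\varepsilon$. □

Recall that $X$ is *weak Asplund* if every continuous convex function on $X$ is Gâteaux differentiable on a residual set. Every Stegall space is weak Asplund [7].

**Corollary 3.4.** *There is a Banach space that is not weak Asplund but is trustworthy, admits convexification, and satisfies the conclusion of Corollary 2.5. In particular, this space is not Asplund and has no Lipschitzian, Gâteaux differentiable bump function.*

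*Proof.* Moors and Somasundaram [14] construct a space that is not weak Asplund, although every minimal weak\* usco from a complete metric space into its dual is single-valued on an everywhere second category set. This space has $(S_0)$. Apply Corollary 2.5 and Theorems 3.1 and 3.3(a). □

## 4. Necessity of the condition on the dual ball

For the converse, we turn an usco with large values into a closed set on which the calculus fails at every point. The auxiliary space $Y_0$ records the history of a transfinite sequence of moves.

Let $\Sigma$ be the set of all transfinite sequences $\sigma=(s_\xi)_{\xi<\beta}$ of nonzero real numbers with
$$\ell(\sigma):=\sum_{\xi<\beta}|s_\xi|<\infty.$$
The ordinal $\beta$ is necessarily countable, and the empty sequence is included. Write $\sigma|\xi$ for the initial segment of length $\xi$, and $\tau\le\sigma$ if $\tau$ is an initial segment of $\sigma$. Write $\sigma^\frown s$ for the result of appending $s$ to $\sigma$.

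Give $\Sigma$ the interval topology, in which each set $\{\tau\mid\tau\le\sigma\}$ is compact and open and carries its order topology. Then $\Sigma$ is locally compact, Hausdorff and scattered. Hence
$$Y_0:=C_0(\Sigma)$$
is an Asplund space [15]. Spaces of this kind were studied by Haydon [11].

**Proposition 4.1.** *If $X$ is not approximately Stegall, there are $\delta\in(0,1]$ and a set $S\subset Y_0\times X\times\mathbb R$, containing the origin, with these properties:*

(a) *$r\le\|x\|$ for all $(y,x,r)\in S$.*

(b) *For each $\zeta\in S$ there are unit vectors $w\in Y_0$ and $u\in X$, and numbers $a^\pm\in[-1,1]$ with $a^++a^-=\delta$, such that $\zeta+t(w,\pm u,a^\pm)\in S$ for all $t>0$.*

(c) *Every sequence in $S$ whose first components converge has a subsequence converging to a point of $S$.*

*Proof.* There are $\delta\in(0,1]$, a nonempty complete metric space $(M,d)$ and a minimal usco $\Psi$ from $M$ into $B_{X^*}$ with $\operatorname{diam}\Psi(m)>\delta$ for all $m$. For each $m$, choose a unit vector $u_m$ and numbers $a_m^\pm$ with
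$$a_m^++a_m^-=\delta,\qquad a_m^\pm<\max_{p\in\Psi(m)}\langle p,\pm u_m\rangle.$$
These conditions force $|a_m^\pm|<1$.

*Step 1: states and moves.* Let $C_b(M)$ be the space of bounded continuous functions on $M$. Call $(m,\omega,x,r)\in M\times C_b(M)\times X\times\mathbb R$ a *state* if
$$r\le\omega(m)\qquad\text{and}\qquad\omega(n)\le\langle p,x\rangle\quad\text{for all }n\in M,\ p\in\Psi(n).$$
The states form a closed set, which is therefore complete in the maximum metric. Every state satisfies $r\le\|x\|$.

We claim that for every state $(m,\omega,x,r)$, every $t>0$ and either sign, there is a state within distance $t$ of the form
$$(m',\ \omega',\ x\pm tu_m,\ r+ta_m^\pm).\tag{4.1}$$
Choose $b$ with $a_m^\pm<b<\max_{p\in\Psi(m)}\langle p,\pm u_m\rangle$. The open set
$$U:=\{n\in M\mid d(n,m)<t,\ \ \omega(n)>r-t(b-a_m^\pm)\}$$
contains $m$. By (U2), there is a nonempty open $V\subset U$ with $\langle p,\pm u_m\rangle>b$ for all $p\in\Psi(V)$.

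Take $m'\in V$ and a continuous $\chi:M\to[-1,b]$ with $\chi(m')=b$ and $\chi=-1$ outside $V$. Then $\chi(n)\le\langle p,\pm u_m\rangle$ for all $n\in M$ and $p\in\Psi(n)$. The function $\omega':=\omega+t\chi$ satisfies $\omega'(m')>r+ta_m^\pm$. This proves the claim.

*Step 2: the set $S$.* We assign a state $(m_\sigma,\omega_\sigma,x_\sigma,r_\sigma)$ to each $\sigma\in\Sigma$ by recursion. Throughout, the states of $\tau\le\sigma$ will be within distance $\ell(\sigma)-\ell(\tau)$.

- The empty sequence receives $(m_0,0,0,0)$, with $m_0$ arbitrary.
- The sequence $\sigma^\frown(\pm t)$ receives a state obtained from that of $\sigma$ by (4.1).
- If $\sigma$ has limit length, the states of its proper initial segments form a Cauchy net, and $\sigma$ receives the limit.

Let $w_\sigma\in Y_0$ be the characteristic function of $\{\tau\mid\tau\le\sigma\}$. For $\sigma=(s_\xi)_{\xi<\beta}$ put
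$$y_\sigma:=\sum_{\xi<\beta}|s_\xi|\,w_{\sigma|\xi},\qquad\zeta_\sigma:=(y_\sigma,x_\sigma,r_\sigma),$$
and let $S:=\{\zeta_\sigma\mid\sigma\in\Sigma\}$. Property (a) holds for all states. Property (b) follows from
$$\zeta_{\sigma^\frown(\pm t)}=\zeta_\sigma+t\,(w_\sigma,\pm u_{m_\sigma},a^\pm_{m_\sigma}).\tag{4.2}$$
For $\tau\le\sigma$ we also have, in the maximum norm,
$$\|\zeta_\sigma-\zeta_\tau\|\le\ell(\sigma)-\ell(\tau)=y_\sigma(\tau),\tag{4.3}$$
while $y_\sigma(\tau)=0$ if $\tau\not\le\sigma$.

*Step 3: property (c).* Suppose $y_{\sigma_k}\to y$. Then $y\ge0$ and $\ell(\sigma_k)\to\lambda:=y(\emptyset)$. If $\lambda=0$, then $\zeta_{\sigma_k}\to0$ by (4.3).

Assume $\lambda>0$, and let $P:=\{\tau\mid y(\tau)>0\}$. Each $\tau\in P$ is a proper initial segment of $\sigma_k$ for all large $k$, and $y(\tau)=\lambda-\ell(\tau)$. Hence $P$ is a nonempty chain, closed under taking initial segments. Its union $\pi$ belongs to $\Sigma$, and $\ell(\pi)\le\lambda$.

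Suppose first that $\pi\notin P$. Then $\pi$ has limit length, and continuity of $y$ gives $0=y(\pi)=\lambda-\ell(\pi)$. For each $\tau\in P$, (4.3) yields
$$\limsup_k\|\zeta_{\sigma_k}-\zeta_\pi\|\le2(\lambda-\ell(\tau)).$$
The right side can be made arbitrarily small, so $\zeta_{\sigma_k}\to\zeta_\pi$.

Suppose now that $\pi\in P$. For large $k$ there is $s_k\ne0$ with $\pi_k:=\pi^\frown s_k\le\sigma_k$. Since $y(\pi_k)=0$,
$$\|\zeta_{\sigma_k}-\zeta_{\pi_k}\|\le\ell(\sigma_k)-\ell(\pi_k)=y_{\sigma_k}(\pi_k)\le\|y_{\sigma_k}-y\|\to0.$$
Thus $|s_k|\to\lambda-\ell(\pi)>0$. Along a subsequence, $s_k\to s\neq0$, and then (4.2) gives $\zeta_{\sigma_k}\to\zeta_{\pi^\frown s}$. □

*Proof of Theorem 2.2.* Theorem 3.1 gives (a)⇒(b). Lemma 2.3 and Theorem 3.3(a) give (a)⇒(c), and (c)⇒(d) is immediate. Assume that (a) fails. We show that (d) and (b) fail.

For (d), take $S$ and $\delta$ from Proposition 4.1. On $Y_0\times X$ with the sum norm, define
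$$f_1(y,x):=\inf\{-r\mid(y,x,r)\in S\},\qquad f_2(y,x):=\|x\|.$$
By Proposition 4.1(c), $f_1$ is lower semicontinuous and the infimum is attained on its domain. By Proposition 4.1(a), $f_1+f_2\ge0$, with equality at the origin.

Suppose that $(q,p)\in\partial_\varepsilon f_1(y_1,x_1)$ and $-(q,p)\in\partial_\varepsilon f_2(y_2,x_2)$ at some two points. As $f_2$ does not depend on $y$, we have $\|q\|\le\varepsilon$. Proposition 4.1(b), applied at $(y_1,x_1,-f_1(y_1,x_1))$, gives
$$\langle q,w\rangle\pm\langle p,u\rangle\le f_1^T((y_1,x_1);(w,\pm u))+2\varepsilon\le-a^\pm+2\varepsilon.$$
Adding the two inequalities yields $\delta\le6\varepsilon$. So (d) fails.

For (b), renorm $X$ as $H\times\mathbb R$ with the maximum norm, where $H$ is a closed hyperplane. By Lemma 2.3, $H$ is not approximately Stegall. Take $S\subset Y_0\times H\times\mathbb R$ and $\delta$ from Proposition 4.1, and put
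$$Q:=\{(v,\rho)\in H\times\mathbb R\mid\rho\le-\|v\|\},\qquad\Gamma:=S+(\{0\}\times Q)\subset Y_0\times X.$$
The set $\Gamma$ is closed by Proposition 4.1(c).

At every point of $\Gamma$, the set $D$ contains $Q\cap B_X$ and two vectors $(\pm u,a^\pm)$ with midpoint $(0,\delta/2)$. Now $Q\cap B_X$ contains the ball of radius $\delta/4$ about $(0,-\delta/2)$. Taking midpoints again, we see that (1.4) holds with $c=\delta/8$.

On the other hand, $r\le\|x\|$ for all $(y,x,r)\in\Gamma$. So (1.5) fails at the origin for $v=(0,\rho)$ with any $\rho>0$. □

## 5. Necessary optimality conditions with contingent cones only

Consider, as in [16], the program
$$\min\{f(x)\mid g_i(x)\le0,\ i=1,\dots,m,\ x\in C\}.\tag{5.1}$$
The multiplier rule in [16] is stated at the minimizer itself and treats all constraints through adjacent cones. In a Stegall space, allowing nearby points lets us use the full contingent cone for all the data.

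**Theorem 5.1.** *Let $X$ be a Stegall space, let $C\subset X$ be closed, and let $\bar x$ be a local minimizer of (5.1) near which $f,g_1,\dots,g_m$ are Lipschitzian. Put $g_0:=f-f(\bar x)$ and $I:=\{i\ge0\mid g_i(\bar x)=0\}$. Then for each $\varepsilon>0$ there are points $x\in C$ and $x_i$, $i\in I$, within $\varepsilon$ of $\bar x$, and numbers $\lambda_i\ge0$ with $\sum_{i\in I}\lambda_i=1$, such that*
$$0\in\sum_{i\in I}\partial(\lambda_ig_i)(x_i)+T(C,x)^\circ+\varepsilon B_{X^*}.$$

*Proof.* The space $E:=X\times(X\times\mathbb R)^I$, with the maximum norm, is Stegall by Lemma 2.3. Let $k$ be a common local Lipschitz constant of the $g_i$. Put
$$\Omega:=C\times\prod_{i\in I}\operatorname{epi}g_i,\qquad\phi(x,(x_i,r_i)_{i\in I}):=\max_{i\in I}r_i+k\sum_{i\in I}\|x_i-x\|.$$
Near $\bar e:=(\bar x,(\bar x,0)_{i\in I})$, the set $\Omega$ is closed and $\phi\ge\max_{i\in I}g_i(x)\ge0$ on $\Omega$. So $\bar e$ is a local minimizer of $i_\Omega+\phi$.

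Let $0<\eta<\min\{1,\varepsilon\}/2$. Theorem 3.3(b), applied on a small closed ball about $\bar e$, gives a point $e=(x,(x_i,r_i)_{i\in I})\in\Omega$ as close to $\bar e$ as we wish. It also gives
$$\nu=(q,(q_i,-\mu_i)_{i\in I})\in T(\Omega,e)^\circ$$
and a subgradient $\xi$ of $\phi$ at some point, with $\|\nu+\xi\|\le\eta$.

Translation by $(u,(u,s)_{i\in I})$ changes $\phi$ by exactly $s$, so $\xi$ takes the value $s$ on this vector. Therefore
$$\Big\|q+\sum_{i\in I}q_i\Big\|\le\eta,\qquad\Big|1-\sum_{i\in I}\mu_i\Big|\le\eta.$$
Varying one factor of $\Omega$ at a time shows that $q\in T(C,x)^\circ$. It also shows that $(q_i,-\mu_i)$ is polar to $T(\operatorname{epi}g_i,(x_i,r_i))$, a cone containing $\operatorname{epi}g_i^T(x_i;\cdot)$. Hence $\mu_i\ge0$ and $q_i\in\partial(\mu_ig_i)(x_i)$. Division by $\sum_i\mu_i>1/2$ completes the proof. □

By Theorem 2.2 and Lemma 2.3, the approximately Stegall spaces form the largest class of trustworthy spaces that is closed under products with Asplund spaces. The factor $Y_0$ served to make the set in Proposition 4.1 closed. We do not know whether it can be omitted, or whether the two-set rule of Corollary 3.2 by itself forces $X$ to be approximately Stegall.

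## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.

[3] R. Deville, G. Godefroy and V. Zizler, *A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions*, J. Funct. Anal. **111** (1993), 197–212.

[4] M. Durea and R. Strugariu, *Calculus of tangent sets and derivatives of set-valued maps under metric subregularity conditions*, J. Global Optim. **56** (2013), 587–603.

[5] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[6] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys. **30** (1989), 51–56.

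[7] M. Fabian, *Gâteaux Differentiability of Convex Functions and Topology: Weak Asplund Spaces*, Wiley, New York, 1997.

[8] M. Fabian and D. Preiss, *On intermediate differentiability of Lipschitz functions on certain Banach spaces*, Proc. Amer. Math. Soc. **113** (1991), 733–740.

[9] M. Fosgerau, Ph.D. thesis, University College London, 1992.

[10] H. Frankowska, *Some inverse mapping theorems*, Ann. Inst. H. Poincaré Anal. Non Linéaire **7** (1990), 183–234.

[11] R. Haydon, *Trees in renorming theory*, Proc. London Math. Soc. **78** (1999), 541–584.

[12] A. D. Ioffe, *On subdifferentiability spaces*, Ann. New York Acad. Sci. **410** (1983), 107–119.

[13] W. B. Moors and S. Somasundaram, *A weakly Stegall space that is not a Stegall space*, Proc. Amer. Math. Soc. **131** (2003), 647–654.

[14] W. B. Moors and S. Somasundaram, *A Gâteaux differentiability space that is not weak Asplund*, Proc. Amer. Math. Soc. **134** (2006), 2745–2754.

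[15] I. Namioka and R. R. Phelps, *Banach spaces which are Asplund spaces*, Duke Math. J. **42** (1975), 735–750.

[16] B. A. Neuhaus and D. E. Ward, *Characterizing the contingent cone's convex kernel*, Pure Appl. Funct. Anal. **5** (2020), 653–669.

[17] J.-P. Penot, *Variations on the theme of nonsmooth analysis: another subdifferential*, in: Nondifferentiable Optimization: Motivations and Applications, Lecture Notes in Econom. and Math. Systems **255**, Springer, Berlin, 1985, pp. 41–54.

[18] D. Preiss, R. R. Phelps and I. Namioka, *Smooth Banach spaces, weak Asplund spaces and monotone or usco mappings*, Israel J. Math. **72** (1990), 257–279.

[19] N. K. Ribarska, *Internal characterization of fragmentable spaces*, Mathematika **34** (1987), 243–257.
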